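# Just keep both ends: a short proof that reading twice solves set disjointness

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent language models have a fixed amount of memory, so the order of their input matters. Arora et al. showed that repeating the prompt compensates for a bad order: given two sets $A,B\subseteq\{0,1\}^n$ twice, a Based model can decide whether they are disjoint in space $O(\min\{|A|,|B|\}\cdot n)$. Their proof locates the smaller set, moves it to the front with an input-dependent convolution, and compares the sets with an input-dependent kernel. We observe that the smaller set never has to be located, because it always lies at one *end* of the input. A model can keep both ends and look for a repeated token. This gives a short, self-contained proof with four explicit layers. It also removes both forms of input dependence: one fixed model handles all inputs of a given length with $\min\{|A|,|B|\}\le s$, using a state of at most $2s(n+1)$ numbers from $\{-1,0,1\}$.

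## 1 Introduction

A recurrent model must choose what to remember before it has seen the rest of its prompt. Arora et al. [1] study this difficulty through *set disjointness* (SD), in which the model reads a set $A$, a separator, and a set $B$, and must detect whether the sets meet. A single pass is expensive when the larger set comes first. Their just-read-twice (JRT) prompt presents the whole input a second time. Their main theorem [1, Theorem 3.2] says that the Based architecture [2] then needs only $O(\min\{|A|,|B|\}\cdot n)$ space, in either order.

That theorem comes with two qualifications. One convolution filter depends on the input. The attention kernel also depends on $A$ and $B$, and the bound given for a fixed kernel is $O(\min\{|A|,|B|\}^2\cdot n)$. *Is there a direct construction that needs neither?*

Consider the following input, where we are told only that one of the sets has at most two elements:

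$$
\underbrace{\boxed{3\ \ 9}\ \ 5\ \ 12\ \ 2\ \ 14}_{\textbf{Set A}}\ \ *\ \ \underbrace{\boxed{10\ \ 5}}_{\textbf{Set B}}
$$

On the first pass we keep the first two and the last two tokens. On the second pass we ask whether each token equals a token kept from a *different* position. The $5$ in $A$ does, so the sets meet. Our proof is this procedure written as four layers, and it rests on two observations.

**Keeping both ends.** A set of size at most $s$ occupies part of the first $s$ positions or part of the last $s$ positions. Storing both costs a factor of two. In exchange, we need not find the separator, compare the set sizes, or move any token.

**Keeping tokens apart.** The earlier proof adds up the comparison scores and then applies a threshold, which requires nearly orthogonal features. We give each stored token its own coordinate, apply the threshold, and then add. The tokens' own bits now suffice as features.

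Our contributions are (1) a short proof of the theorem of [1] that invokes no earlier result, and (2) the same space bound with input-independent parameters, improving the dependence on $\min\{|A|,|B|\}$ in that setting from quadratic to linear.

## 2 Background

We summarize the setting here. Appendix A gives the origins of the ideas we use.

**The Based architecture.** Based [2] combines the gated convolution BaseConv [3] with linear attention [4]. We use the formal version analyzed in [1, Appendix G], in which attention is unnormalized and biases may vary with position. Linear attention carries a matrix from each position to the next, and the space bound in [1] is a bound on this recurrent state.

**Memory and set disjointness.** SD is a standard source of memory lower bounds for recurrent models [7, 8]. Those arguments treat the state as a message between two players. They give $\Omega(\min\{|A|,|B|\})$ bits even if the prompt is repeated a constant number of times [1, Section 3.1]. Our subject is the upper bound.

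## 3 Understanding why the two ends suffice

### 3.1 Analysis of set disjointness with a repeated prompt

**Problem formulation.** The input has $N=|A|+|B|+1$ rows of $n+1$ bits, the last bit marking the separator. The JRT prompt is two copies of the input. As in [1], a model solves SD by flagging the elements of the larger set that also belong to the smaller set. Appendix B.1 has the formal definitions.

**Theorem 3.1.** *For all $N$, $n$ and $s$, there is a causal Based model (BaseConv + MLP + LinearAttention + MLP), with parameters depending only on $(N,n,s)$, that solves SD from the JRT prompt of every length-$N$ input $A,B\subseteq\{0,1\}^n$ with $\min\{|A|,|B|\}\le s$. Its recurrent state consists of at most $2s(n+1)$ numbers from $\{-1,0,1\}$.*

Taking $s=\min\{|A|,|B|\}$ gives [1, Theorem 3.2], with space $O(\min\{|A|,|B|\}\cdot n)$ measured either in numbers or in bits.

The proof is in Appendix B.2. BaseConv attaches a one-hot address to each end position of the first copy. The first MLP turns bits into signs. Linear attention uses the signs as queries and keys and the addresses as values, so it outputs one score per stored token. The last MLP counts the perfect scores, ignoring a token's match with itself.

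### 3.2 Consequences for the construction

Table 1 compares the two proofs. We pay for the simplification in width: the factor $s$ in the state size moves from the feature dimension to the value dimension. The theorem of [1] places no restriction on width. Even so, Remark B.8 shows that keeping both ends also recovers both bounds of [1] at the original width, still without an input-dependent convolution.

| | Arora et al. [1] | Theorem 3.1 |
|---|---|---|
| Finding and moving the smaller set | a stack of BaseConv layers | not needed |
| Imported constructions | remembering, shifts, cumulative sums [2, 3] | none |
| Convolution filter | input-dependent | zero |
| Features giving $O(sn)$ space | depend on $A$ and $B$ | the token's bits, as signs |
| Space with fixed features | $O(s^2n)$ | $O(sn)$ |
| Inner width | $n+1$ | at most $n+1+2s$ |

*Table 1: The two constructions, with $s=\min\{|A|,|B|\}$.*

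## 4 Conclusion

To solve SD from a repeated prompt, a Based model need not discover which set is smaller. Keeping the two ends of the first copy is enough, and linear attention does this exactly with fixed weights. Like the theorem it reproves, this result concerns what the architecture can represent. It makes no claim about what training finds.

---

Appendix A discusses related work. Appendix B contains the definitions and the complete proof.

## A Extended related work discussion

**Set disjointness with repetition.** The closest work is [1], which contains the only earlier proof we know of (Proposition G.18, Lemma G.20, Proposition G.21 and Theorem G.22 there). The plan of storing the smaller set and checking the larger set against it is theirs, as is the use of a ReLU threshold after linear attention. Viewing an intersection as a repeated item in a stream is classical [9]. Our change is to store a fixed set of positions that covers the smaller set in either order.

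**Slot memories.** Writing chosen tokens into separate slots with one-hot control vectors appears in Peng et al. [5]. Zhang et al. [6, Section 2.2] note that the slot scores are the output of linear attention whose values are those control vectors. Our attention layer is an instance of this device. Retaining the initial and most recent tokens is also used, for a different purpose, in streaming inference [10]. Comparing bit strings through inner products of sign vectors is folklore; see the Hamming network in [11].

## B Theoretical results

**Notation.** Vectors are rows and positions start at $0$. We write $\mathbf 1$ for an all-ones vector or matrix, $e_j$ for a standard basis vector, and $[P]$ for the indicator of a statement $P$. The symbol $\odot$ is the entrywise product, and $*$ is causal convolution down each column. Throughout, $n\ge1$.

### B.1 The model and the problem

**Definition B.1 (Layers).** On $X\in\mathbb R^{2N\times d}$, let

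$$
\begin{aligned}
\mathrm{BaseConv}(X)&=(XW+C)\odot(H*X+C'),\\
\mathrm{MLP}(X)&=\mathrm{ReLU}(XW_1+C_1)\,W_2+C_2.
\end{aligned}
$$

The weights $W,W_1,W_2$ are $d\times d$. The filter $H$ and the biases $C,C',C_1,C_2$ are $2N\times d$. A LinearAttention layer maps row $t$ of $X$ to $q_t,k_t\in\mathbb R^f$ by feature maps, and to $v_t\in\mathbb R^d$ by a linear map. It outputs

$$
z_t=\sum_{j\le t}\langle q_t,k_j\rangle\, v_j=q_tS_t,\qquad\text{where } S_t=S_{t-1}+k_t^\top v_t,\quad S_{-1}=0.
$$

The model's input is padded with zero columns to the inner width $d$, and its output is cut back to the original width. Its *space* is the size of the state carried between positions.

These are the layers of [1, Definitions G.1, G.3 and G.16], with the padding convention of Definition G.2 there applied to the whole model. We have made the causal mask explicit. The correctness proof also holds without the mask, on deleting the condition $j\le t$ throughout.

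**Definition B.2 (JRT prompt for SD).** The input rows $u_0,\dots,u_{N-1}\in\{0,1\}^{n+1}$ list $(a,0)$ for each $a\in A$, then the separator $(0^n,1)$, then $(b,0)$ for each $b\in B$. The order within each set is arbitrary. For $0\le t<2N$, put $\bar t=t\bmod N$. The JRT prompt has rows $u_t:=u_{\bar t}$. A row is *common* if it encodes an element of $A\cap B$.

**Definition B.3 (Solving SD).** An output row is *flagged* if all its entries lie in $[\frac13,1]$. A model solves SD if every output row is zero or flagged, and:

1. row $t$ is flagged only if $u_t$ is common;
2. row $N+i$ is flagged whenever $i$ is a position of the larger set and $u_i$ is common.

If $|A|=|B|$, either set may be called the larger.

This is the convention of [1, Proposition G.18], with the larger set's flags left in place in the second copy. In particular, $A\cap B=\emptyset$ exactly when the whole output is zero.

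### B.2 Based solving SD

Suppose $\min\{|A|,|B|\}\le s$. Define the *end positions*

$$
E=\{\,0\le j<N:\ j<s\ \text{ or }\ j\ge N-s\,\},
$$

so that $|E|\le 2s$. For $0\le t<2N$, count the matches with other end positions:

$$
g_t=\sum_{j\in E}\big[\,j\le t,\ \ j\ne\bar t,\ \ u_j=u_t\,\big]. \tag{1}
$$

We first check that computing these counts is enough.

**Lemma B.4.** *A model whose output rows are $g_t\mathbf 1$ solves SD.*

*Proof.* Among $u_0,\dots,u_{N-1}$, a common row occurs twice and every other row occurs once. Hence $g_t\in\{0,1\}$, and $g_t=1$ only if $u_t$ is common. Now let $i$ be a position of the larger set with $u_i$ common, and let $j\neq i$ be the position of the same element in the smaller set. The smaller set fills a prefix or a suffix of the input of length at most $s$, so $j\in E$. Since $j<N\le N+i$, we get $g_{N+i}=1$. ∎

We now compute the counts with four layers, which proves Theorem 3.1.

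**Theorem B.5 (Theorem 3.1, restated).** *There is a causal BaseConv + MLP + LinearAttention + MLP model, depending only on $(N,n,s)$, that solves SD from the JRT prompt whenever $\min\{|A|,|B|\}\le s$. Its state consists of at most $2s(n+1)$ numbers from $\{-1,0,1\}$.*

*Proof.* Take $d=n+1+|E|$ and write rows as pairs in $\mathbb R^{n+1}\times\mathbb R^E$. The padded prompt has rows $(u_t,0)$. Let $p_t=e_t\in\mathbb R^E$ for $t\in E$, and $p_t=0$ for all other $t$, including every $t\ge N$. Let $\sigma_t=2u_t-\mathbf 1\in\{-1,1\}^{n+1}$.

1. **BaseConv.** Set $W=I$, $C[t,:]=(0,p_t)$, $H=0$ and $C'=\mathbf 1$. Row $t$ becomes $(u_t,p_t)$.

2. **MLP.** Set $W_1=I$, $C_1=0$, $W_2=\mathrm{diag}(2I_{n+1},I_{|E|})$ and $C_2[t,:]=(-\mathbf 1,0)$. The ReLU sees only nonnegative entries, so row $t$ becomes $(\sigma_t,p_t)$.

3. **LinearAttention.** Use the coordinate projections $q_t=k_t=\sigma_t$ and $v_t=(0,p_t)$. Row $t$ becomes $(0,w_t)$, where
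$$
w_t[j]=[\,j\le t\,]\cdot\langle\sigma_t,\sigma_j\rangle\qquad(j\in E).
$$

4. **MLP.** Set $W_1=I$, $C_1[t,:]=(0,\,-n\mathbf 1-p_{\bar t})$, $W_2=\mathbf 1$ and $C_2=0$. The inner product $\langle\sigma_t,\sigma_j\rangle$ is $n+1$ if $u_j=u_t$, and at most $n-1$ otherwise. Therefore hidden coordinate $j\in E$ equals
$$
\mathrm{ReLU}\big(w_t[j]-n-[\,j=\bar t\,]\big)=\big[\,j\le t,\ \ j\ne\bar t,\ \ u_j=u_t\,\big].
$$
The other hidden coordinates are zero. Multiplying by $W_2$ sums the coordinates, so by (1) row $t$ becomes $g_t\mathbf 1$.

By Lemma B.4, the model solves SD. Its parameters depend only on $(N,n,s)$.

Layers 1, 2 and 4 act on each row separately and carry no state. In layer 3, the first $n+1$ columns of $S_t$ are zero on every input and are not stored. Column $j\in E$ is zero before position $j$ and equals $\sigma_j^\top$ from then on. The state thus has $|E|(n+1)\le2s(n+1)$ entries, all in $\{-1,0,1\}$. ∎

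### B.3 Remarks on conventions

The proof is complete. The following remarks show that the bound does not hinge on how the output or the space is counted. We assume $s\ge1$, since for $s=0$ the model outputs zero and stores nothing. Let $a_t\in\{0,\dots,2^{n+1}-1\}$ be the integer whose binary digits are $u_t$.

**Remark B.6 (A single answer).** As in [1], a further convolution turns the flags into one number. A BaseConv layer with $W=0$, $C=H=\mathbf 1$ and $C'=0$ has last row $(\sum_t g_t)\mathbf 1$, which is zero exactly when the sets are disjoint. It needs one counter, of value at most $4s$. If the current position is also charged to the state, it adds only $O(\log N)=O(n)$ bits.

**Remark B.7 (Charging for zero columns).** Space in [1] is bounded by counting all $fd$ entries of $S_t$. To obtain $O(sn)$ under that count even when $s\ll n$, use the fixed features

$$
q_t=(1-a_t^2,\ 2a_t,\ -1),\qquad k_t=(1,\ a_t,\ a_t^2)
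$$

in layer 3, and drop the term $-n\mathbf 1$ in layer 4. Then $\langle q_t,k_j\rangle=1-(a_t-a_j)^2$, which is $1$ if $u_j=u_t$ and at most $0$ otherwise. The output is therefore unchanged. Now $fd\le3(n+1+2s)=O(sn)$. At most $6s$ entries are nonzero, each an integer of at most $2n+2$ bits, so the state also still fits in $O(sn)$ bits.

**Remark B.8 (Keeping the width at $n+1$).** Lemma B.4 can also be combined with the one-hot and random kernels used in [1], taking $d=n+1$. Since $a_t$ is linear in $u_t$, a BaseConv layer with $H=0$ can output $(a_t,[t\in E],0,\dots,0)$. Let the first MLP be the identity, and take $q_t=k_t=\phi(a_t)$ and $v_t=([t\in E],0,\dots,0)$. Suppose that

$$
\big|\langle\phi(a_t),\phi(a_j)\rangle-[a_t=a_j]\big|\le\tfrac1{6s}\qquad\text{for all } t \text{ and all } j\in E. \tag{2}
$$

Then the first coordinate of $z_t$ is within $\frac13$ of $g_t+[\bar t\in E]$. The last MLP subtracts $[\bar t\in E]+\frac13$, applies ReLU, and copies the result to every coordinate. The result is $0$ if $g_t=0$ and lies in $[\frac13,1]$ if $g_t=1$, so the model solves SD. Its state has a single nonzero column, of length $f$. There are two ways to satisfy (2).

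- **Input-dependent kernel.** Let $\phi$ be one-hot on $\{a_j:j\in E\}$ and zero elsewhere. Then $f\le2s$, and $fd=O(sn)$.

- **Fixed kernel.** Let $f=144s^2(n+1)$, and draw the vectors $\phi(a)$ independently and uniformly from $\{\pm f^{-1/2}\}^f$. Hoeffding's inequality [12] says that the mean of $f$ independent uniform signs exceeds $\epsilon$ in absolute value with probability at most $2e^{-f\epsilon^2/2}$. For $\epsilon=\frac1{6s}$ this is $2e^{-2n-2}$. There are fewer than $2^{2n+1}$ unordered pairs of distinct integers below $2^{n+1}$, so the probability that any pair fails is below $(2/e)^{2n+2}<1$. Hence one fixed $\phi$ satisfies (2) on all inputs, with a state of $f=O(s^2n)$ numbers.
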